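\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\title{On the worst-case rates of the metric resolvent:\\
complementarity, a trichotomy and fractional exponents}
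\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many splitting algorithms iterate a generalized metric resolvent of an operator
$\partial h+K$, where $h$ is convex and block separable and $K$ is a monotone
matrix. We fix $K$, the blocks and the curvature bounds of each block, and study
the worst-case residual of the last iterate over all $h$. For saddle-point
problems we obtain a complete classification. The rate is linear, $\Theta(1/k)$
or $\Theta(1/\sqrt k)$, and the case that occurs is the same for all admissible
metrics and relaxation matrices. The slowest rate occurs exactly when some
problem of the class has a block whose primal and dual solutions are both
non-unique. For monotone games the trichotomy fails: every rational number in
$]1/2,3/4]$ is the exact exponent of some class, again for all admissible metrics.
\end{abstract}

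\section{Introduction}

\subsection{The metric resolvent and its two rates}
Let $\cA$ be maximally monotone on a Euclidean space $\cH$. Xue \cite{xue} studies
the metric resolvent $(\cA+Q)^{-1}Q$ and its generalized iteration
\begin{equation}\label{scheme}
0\in\cA\tilde b^k+Q(\tilde b^k-b^k),\qquad b^{k+1}=b^k+M(\tilde b^k-b^k).
\end{equation}
This covers the alternating direction method of multipliers (ADMM),
Douglas--Rachford splitting (DRS), the primal-dual hybrid gradient method (PDHG)
and augmented Lagrangian methods.

Two sublinear rates appear in \cite{xue}. If $\cA$ is a subdifferential, $Q$ is
symmetric positive definite and $M=I$, the last iterate has objective error
$O(1/k)$ \cite[Theorem 3.2]{xue}. For general $\cA$, the residual is $O(1/\sqrt k)$
\cite[Theorem 5.3]{xue}. The applications lie between these two settings. In all
of them,
\begin{equation}\label{op}
\cA=\partial h+K,\qquad h(x)=h_1(x_1)+\dots+h_m(x_m),
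\end{equation}
with a nonsymmetric matrix $K$. This suggests the following question.
\begin{quote}
Fix $K$, the blocks, and what is known about the curvature of each $h_i$. What is
the worst-case rate of \eqref{scheme}? Does it depend on $Q$ and $M$, and can it
lie strictly between $1/k$ and $1/\sqrt k$?
\end{quote}

\subsection{Contributions}
Theorem \ref{t_main} answers the question whenever \eqref{op} comes from a
saddle-point problem, and hence for linearly constrained convex programs with any
number of blocks. Only three rates occur, and the choice of an admissible pair
$(Q,M)$ cannot change which one. The rate is $O(1/k)$ if and only if the class
obeys a blockwise form of complementary slackness. Under a mild restriction this
is a rank condition (Proposition \ref{p_rank}). In general it involves all blocks
at once: Example \ref{e_div} is a family of nonsmooth problems on $(\R^d)^d$ in
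which the rate $1/k$ is attainable exactly for $d=1,2,4,8$.

Theorem \ref{t_game} shows that the gap between $1/k$ and $1/\sqrt k$ is due to
the saddle structure. For each rational $\alpha\in\,]1/2,3/4]$ we construct a class
of monotone games with worst-case rate $\Theta(k^{-\alpha})$.

\subsection{Related work}
\paragraph{Relation with \cite{bl,hy,gy,ly,az,csyzz}}
The residual bounds $O(1/\sqrt k)$ for monotone operators and $O(1/k)$ for
subdifferentials go back to Br\'ezis and Lions \cite{bl}. The first is tight
\cite{gy} and holds for ADMM and PDHG \cite{hy,ly}. Lower bounds of the same order
are known for DRS and ADMM on convex problems \cite{az,csyzz}. We decide for which
matrices and curvature assumptions this order is attained. Our slow instances
extend the familiar example of two nearly parallel lines, used in \cite{az}.

\paragraph{Relation with \cite{dy,dengyin,lh}}
These works give sufficient conditions for faster convergence of particular
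methods. Linear convergence under combinations of smoothness, strong convexity and
rank is proved in \cite{dy,dengyin}; the easy case (i) of Theorem \ref{t_main} is
of this kind. Davis and Yin \cite{dy} obtain an $o(1/k)$ residual for DRS with one
smooth term under a step size restriction, and sharp objective bounds in that
setting are studied in \cite{lh}. Our contribution is the necessary and sufficient
condition, valid for all admissible methods. We claim no priority for its
individual special cases.

\paragraph{Relation with \cite{bcln,syzz}}
The factorization of a degenerate metric in Section \ref{s_states} follows
\cite{bcln}. The proximal point form of ADMM in Example \ref{e_admm} is known; see
\cite{syzz}.

\paragraph{Relation with \cite{bh,seifert,cl,sturm}}
Our area condition with exponent one is a form of angle-boundedness, which for
linear monotone operators implies analyticity of the semigroup \cite{bh}. For
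linear contractions, fractional residual rates are tied to the contact of the
spectrum or numerical range with the unit circle \cite{seifert,cl}. Proposition
\ref{p_rate} is a nonlinear counterpart of these facts, which we use as a tool.
The chain of quadratic inequalities in Section \ref{s_game} borrows the mechanism
behind H\"older error bounds for matrix inequalities \cite{sturm}.

\subsection{Notations}
All spaces are finite-dimensional. We write $\|b\|_S^2=\ip{Sb}{b}$ for
$S\succeq0$, and $x_\sI$ for the restriction of $x$ to a set $\sI$ of blocks or
coordinates. The letter $c$ denotes positive constants that may change from line
to line. These constants, and those in $O(\cdot)$ and $\Theta(\cdot)$, depend only
on the structure defined below and on $(Q,M)$. We often use that
$\dist(x,\ker B)$ is bounded by a multiple of $\|Bx\|$ for a fixed linear map $B$.

\section{The metric resolvent of a structured operator}

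\subsection{Structures and complementarity}
\begin{definition}
A \emph{structure} consists of a product $\cH=\cH_1\times\dots\times\cH_m$, a
matrix $K$ with $\Sigma:=\frac12(K+K^\top)\succeq0$, and bounds $(\mu_i,L_i)$ such
that $0\le\mu_i<L_i\le\infty$ or $\mu_i=L_i=0$. An \emph{instance} is an operator
\eqref{op} in which each $h_i$ is proper, closed and $\mu_i$-strongly convex, and
has an $L_i$-Lipschitz gradient on $\cH_i$ if $L_i<\infty$.

A structure is a \emph{saddle structure} if $DK$ is symmetric for some block
diagonal matrix $D$ with blocks $\pm I$.
\end{definition}

Blocks with $L_i=0$ are affine, and model multipliers of equality constraints.
In a saddle structure, grouping the plus blocks and the minus blocks gives
\[
K=\begin{bmatrix}H_+&B^\top\\-B&H_-\end{bmatrix},\qquad H_\pm\succeq0 .
\]
Thus $\zer\cA$ is the set of saddle points of a convex-concave function.

To every structure we attach the sets
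\begin{align*}
W&=\{w:\ \Sigma w=0,\quad w_i=0\text{ if }\mu_i>0,\quad (Kw)_i=0\text{ if }L_i<\infty\},\\
W_0&=\{w\in W:\ Kw=0,\quad w_i=0\text{ if }L_i>0\},\\
Z&=\{w\in W:\ \ip{w_i}{(Kw)_i}=0\text{ for all }i\}.
\end{align*}
The subspace $W_0$ records redundant affine blocks: $\zer\cA+W_0=\zer\cA$ for
every instance.

\begin{definition}
A structure is \emph{complementary} if, for every $w\in Z$ and every $i$, we have
$w_i=0$ or $(Kw)_i=0$.
\end{definition}

\begin{lemma}[Meaning of complementarity]\label{l_Z}
The cone $Z$ consists of the differences of two zeros of a common instance.
A structure is complementary if and only if, for every instance and every $i$,
either $x_i$ or the subgradient $-(Kx)_i\in\partial h_i(x_i)$ is constant over
$x\in\zer\cA$.
\end{lemma}
\begin{proof}
Let $w$ be such a difference. The numbers $-\ip{(Kw)_i}{w_i}$ are nonnegative and
sum to $-\ip{\Sigma w}{w}\le0$. So they vanish, and $\Sigma w=0$. Strong
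monotonicity and cocoercivity of $\partial h_i$ give the other conditions defining
$Z$. Conversely, given $w\in Z$, both $0$ and $w$ are zeros of the instance
\begin{equation}\label{base}
h_i=\text{indicator of }\R w_i\ \text{ if }L_i=\infty,\qquad
h_i=\tfrac{\mu_i}{2}\|\cdot\|^2\ \text{ if }L_i<\infty .
\end{equation}
Finally, if any two elements of a set of pairs agree in at least one entry, then
one entry is constant on the set.
\end{proof}

\subsection{Scheme}
\begin{definition}
A pair $(Q,M)$ with $M$ invertible is \emph{admissible} if:

(A1) $S:=QM^{-1}$ is symmetric positive semidefinite, and
$Q+Q^\top\succeq(1+\delta)M^\top SM$ for some $\delta>0$;

(A2) $Z\cap\ker S=\{0\}$.
\end{definition}

The hypotheses $S\succ0$ and $Q+Q^\top-M^\top Q\succ0$ of \cite[Theorem 5.3]{xue}
imply both conditions. Condition (A1) also holds if $Q\succeq0$ is symmetric and
$M=\gamma I$ with $0<\gamma<2$. For a degenerate metric, (A2) makes $\tilde b^k$
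unique, by Lemma \ref{l_basic}(iii) below.

From now on $(Q,M)$ is admissible. The \emph{worst-case residual} is
\[
\rho_k=\sup\|b^{k+1}-b^k\|_S ,
\]
where the supremum runs over all instances and all infinite orbits of
\eqref{scheme} with $\|b^0-b^\star\|_S\le1$ for some $b^\star\in\zer\cA$. The
scaling $h\mapsto t^{-2}h(t\,\cdot)$ preserves instances, so every orbit satisfies
$\|b^{k+1}-b^k\|_S\le\rho_k\|b^0-b^\star\|_S$.

\subsection{Nonexpansive properties}\label{s_states}
Write $S=C^\top C$ with $C$ surjective. Since $Q+Q^\top\succeq0$ and
$Q^\top=M^\top S$, we have $\ker Q=\ker Q^\top=\ker C$. Hence $Q=C^\top P^{-1}C$
for an invertible $P$. The identity $SM=Q$ gives $CM=P^{-1}C$, and (A1) becomes
\[
P+P^\top\succeq(1+\delta)I .
\]
Let $\cV$ be the space of triples $\xi=(x,p,v)$ with $p+Kx=C^\top v$. For
$\xi\in\cV$ put
\begin{gather*}
z=Cx+Pv,\qquad e(\xi)=\|z\|^2-\|z-v\|^2,\\
N(\xi)^2=\|v\|^2+\|\Sigma x\|^2+\sum_{\mu_i>0}\|x_i\|^2+\sum_{L_i<\infty}\|p_i\|^2 .
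\end{gather*}
The kernel of the seminorm $N$ is $\{(w,-Kw,0):w\in W\}$.

A \emph{state} of an instance is a triple in $\cV$ with $p\in\partial h(x)$. An
\emph{edge} is a difference of two states of one instance. A zero $b^\star$ gives
the state $(b^\star,-Kb^\star,0)$, with $z^\star=Cb^\star$.

\begin{lemma}[Dissipation]\label{l_basic}
The following statements hold.

{\rm(i)} Every orbit gives states with $x^k=\tilde b^k$, $z^k=Cb^k$ and
$z^{k+1}=z^k-v^k$. Every sequence of states with $z^{k+1}=z^k-v^k$ arises in this
way.

{\rm(ii)} Every edge satisfies $\ip{p_i}{x_i}\ge0$ for all $i$, and
\[
2\ip{p}{x}+2\ip{\Sigma x}{x}+\delta\|v\|^2\le e(\xi),\qquad N(\xi)^2\le c\,e(\xi).
\]

{\rm(iii)} Every edge satisfies $\|\xi\|\le c\|z\|$.

{\rm(iv)} Along an orbit, $\|z^k-z^\star\|$ and $\|v^k\|=\|b^{k+1}-b^k\|_S$ are
non-increasing. Moreover $\rho_k\le(\delta(k+1))^{-1/2}$.
\end{lemma}
\begin{proof}
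(i) Given an orbit, put $v^k=P^{-1}C(b^k-\tilde b^k)$ and use $CM=P^{-1}C$.
Conversely, choose $b^0$ with $Cb^0=z^0$ and take $\tilde b^k=x^k$. Then $Cb^k=z^k$
by induction, and $Q(b^k-x^k)=C^\top v^k\in\cA x^k$.

(ii) We have
\[
e=2\ip zv-\|v\|^2=2\ip px+2\ip{\Sigma x}{x}+\ip{(P+P^\top-I)v}{v}.
\]
Also $\ip{p_i}{x_i}\ge\mu_i\|x_i\|^2$, and $\|p_i\|^2\le L_i\ip{p_i}{x_i}$ if
$L_i<\infty$.

(iii) The function $N^2+\sum_i|\ip{p_i}{x_i}|+\|z\|^2$ is continuous and
2-homogeneous on $\cV$. By (A2) it vanishes only at $0$, so it dominates a multiple
of $\|\xi\|^2$. On edges it is at most $c\|z\|^2$, by (ii) and $e\le\|z\|^2$.

(iv) Apply $e\ge\delta\|v\|^2$ to consecutive states, and to the $k$-th state and
the zero. The latter also gives $\delta\sum_k\|v^k\|^2\le\|z^0-z^\star\|^2$.
\end{proof}

\section{Convergence rates from an area condition}

\subsection{Triangles}
Three states $\xi^1,\xi^2,\xi^3$ of one instance form a \emph{triangle}, with edges
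$\xi=\xi^1-\xi^2$, $\xi'=\xi^2-\xi^3$ and $\xi+\xi'$. Let $E$ be the sum of $e$
over the three edges, and $R$ the largest of their three values of $\|z\|$. Define
the \emph{areas}
\[
\omega=\ip{v}{z'}-\ip{v'}{z},\qquad \omega_i=\ip{p_i}{x_i'}-\ip{p_i'}{x_i}.
\]
They measure the failure of the trapezoidal rule to be additive. Indeed, expanding
gives
\begin{equation}\label{trap}
\ip{v^1+v^2}{z^1-z^2}+\ip{v^2+v^3}{z^2-z^3}-\ip{v^1+v^3}{z^1-z^3}=-\omega ,
\end{equation}
and the same identity holds for $(p_i,x_i,\omega_i)$.

\begin{lemma}[Block areas]\label{l_block}
Every triangle satisfies $\sum_i|\omega_i|\le E/2$.
\end{lemma}
\begin{proof}
The two subgradient inequalities between $x_i^1$ and $x_i^2$ say that
\[
\big|2h_i(x_i^1)-2h_i(x_i^2)-\ip{p_i^1+p_i^2}{x_i^1-x_i^2}\big|
\le\ip{p_i^1-p_i^2}{x_i^1-x_i^2}.
\]
Use this on all three edges. The function values cancel in \eqref{trap}, so
$|\omega_i|$ is at most the sum of $\ip{p_i}{x_i}$ over the edges. Now apply Lemma
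\ref{l_basic}(ii).
\end{proof}

\subsection{Convergence analysis}
\begin{proposition}[Area and rate]\label{p_rate}
Let $0<\alpha\le1$ and $\sigma\ge1$. If every triangle satisfies
$|\omega|\le\sigma E^\alpha R^{2-2\alpha}$, then $\rho_k=O(k^{-\alpha})$.
\end{proposition}
\begin{proof}
Take an orbit with $\|z^0-z^\star\|\le1$, and put
\[
r_k=\|v^k\|\le2,\qquad \Phi(s,t)=\ip{v^s+v^t}{z^s-z^t}.
\]
The edge between the states $s$ and $t$ has dissipation
$e_{s,t}=\|z^s-z^t\|^2-\|z^{s+1}-z^{t+1}\|^2$. Fix $n\ge1$. For every lag $u\ge1$,
monotonicity of $r_k$ and telescoping give
\begin{equation}\label{tele}
\|z^t-z^{t+u}\|\le ur_n\quad(t\ge n),\qquad \sum_{t\ge n}e_{t,t+u}\le u^2r_n^2 .
\end{equation}
Let $\omega_{t,u}$ be the area of the triangle $(t,t+u,t+2u)$. For $t\ge n$ it has
$R^2\le4u^2r_n^2$. Over any $n$ consecutive indices $t\ge n$, the mean of its $E$
is at most $6u^2r_n^2/n$. By Jensen's inequality, the mean of $|\omega_{t,u}|$ is
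at most $6\sigma u^2r_n^2n^{-\alpha}$.

Let $U\le n$ be a power of two. Repeated bisection with \eqref{trap} yields
\begin{equation}\label{bisect}
\sum_{s=t}^{t+U-1}\Phi(s,s+1)\le\Phi(t,t+U)
+\sum_{u=1,2,4,\dots,U/2}\ \sum_{l=0}^{U/(2u)-1}|\omega_{t+2ul,u}| .
\end{equation}
Average over $n\le t<2n$. The double sum has mean at most
$3\sigma U^2r_n^2n^{-\alpha}$. Also $\Phi(t,t+U)\le4r_n$, since the orbit stays in
the unit ball about $z^\star$. On the left we have $s+1\le3n$, and so
\[
\Phi(s,s+1)=\tfrac32r_s^2+\tfrac12r_{s+1}^2-\tfrac12\|v^s-v^{s+1}\|^2
\ge2r_{3n}^2-\frac{e_{s,s+1}}{2\delta}.
\]
Using \eqref{tele} with $u=1$ and dividing by $2U$, we obtain
\[
r_{3n}^2\le\frac{2r_n}{U}+\Big(\frac{3\sigma U}{2n^\alpha}+\frac1{4\delta n}\Big)r_n^2 .
\]
Fix $n_0\ge8/\delta$ with $n_0^\alpha\ge48\sigma$. For $n\ge n_0$, choose $U$ with
$n^\alpha/(96\sigma)<U\le n^\alpha/(48\sigma)$. The bracket is then at most $1/16$,
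whence
\[
r_{3n}\le r_n/4+4/U\le r_n/4+384\sigma n^{-\alpha}.
\]
Thus $(3n)^\alpha r_{3n}\le\frac34n^\alpha r_n+1152\sigma$. It follows that
$n^\alpha r_n$ is bounded along $n=3^jn_0$, uniformly over orbits. Monotonicity of
$r_k$ extends the bound to all $k$.
\end{proof}

\subsection{Lower bounds from linear instances}
Let $J$ be block diagonal, with symmetric blocks $J_i$ whose eigenvalues lie in
$[\frac1{1+L_i},\frac1{1+\mu_i}]$. It is the proximity operator of the function $h$
that equals $\frac12\ip{(J^\dagger-I)x}{x}$ on $\ran J$ and $+\infty$ elsewhere. We
call this a \emph{linear instance}.

Its states have $x=Jy$ and $p=y-Jy$ for some $y\in\cH$. Those with a given $z$ are
determined by
\begin{equation}\label{linsys}
\big(I-J+(K+Q)J\big)y=C^\top P^{-1}z,\qquad v=P^{-1}(z-CJy).
\end{equation}
By Lemma \ref{l_basic}(iii), $z=0$ forces $y=0$, so the square matrix in
\eqref{linsys} is invertible. Hence $v=Fz$ for a matrix $F$ that depends smoothly
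on $J$. Since $e\ge0$, the matrix $T=I-F$ has norm at most one and
$\ip{Fz}{z}\ge0$. Lemma \ref{l_basic}(i) gives $\rho_k\ge\|T^kF\|$.

\begin{lemma}[Approximate eigenvectors]\label{l_quasi}
Suppose that $\|F\zeta-\lambda\zeta\|\le\varepsilon$ for a linear instance, a
complex unit vector $\zeta$ and $\lambda\in\mathbb C$. Then
\[
\rho_k\ge|\lambda|\big(1-k(|\mathrm{Re}\,\lambda|+\varepsilon)\big)-\varepsilon .
\]
\end{lemma}
\begin{proof}
Complexification preserves operator norms. We have
\[
\|T^{j+1}\zeta\|\ge|1-\lambda|\,\|T^j\zeta\|-\varepsilon
\ge\|T^j\zeta\|-|\mathrm{Re}\,\lambda|-\varepsilon ,
\]
and $\|T^kF\zeta\|\ge|\lambda|\,\|T^k\zeta\|-\varepsilon$.
\end{proof}

Since $\rho_k$ is non-increasing, it suffices to prove lower bounds for large $k$.

\section{The trichotomy for saddle structures}

\subsection{Uniform complementarity}
Throughout this section the structure is a saddle structure. For $w\in\cH$, put
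\[
w^\pm=\tfrac12(w\pm Dw),\qquad \phi=(I+K)w^+,\qquad \psi=(I+K)w^- .
\]

\begin{lemma}[Splitting]\label{l_split}
Let $W'$ be a subspace of $\ker\Sigma$ defined by requiring $w_i=0$ on some blocks
and $(Kw)_i=0$ on some blocks. Let $w\in W'$.

{\rm(i)} We have $w^\pm\in W'$ and $Kw^\pm=(Kw)^\mp$.

{\rm(ii)} The pair $(\phi_i,\psi_i)$ equals $(w_i,(Kw)_i)$ on plus blocks and
$((Kw)_i,w_i)$ on minus blocks.

{\rm(iii)} As $w$ runs over $W'$, the pair $(\phi,\psi)$ runs over a product
$\cX\times\cY$ of two subspaces.
\end{lemma}
\begin{proof}
Symmetry of $DK$ means $DKD=K^\top$. So $D$ commutes with $\Sigma$, and
$KDw=DK^\top w=-DKw$ on $\ker\Sigma$. This gives (i) and (ii). By (i), the
components $w^+$ and $w^-$ can be chosen independently, which gives (iii).
\end{proof}

The next lemma is the main step. Complementarity concerns exact solutions of a
system of quadratic equations, and approximate solutions of such systems usually
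obey only a H\"older bound. The product structure in Lemma \ref{l_split}(iii)
prevents this loss.

\begin{lemma}[Uniform complementarity]\label{l_uc}
In a complementary saddle structure, every edge satisfies
\[
\min\{\|x_i\|^2,\|p_i\|^2\}\le c\,e(\xi)\qquad\text{for all }i .
\]
\end{lemma}
\begin{proof}
Suppose not. By Lemma \ref{l_basic}(ii) and scaling, there are $\xi^n\in\cV$ for
which $N(\xi^n)$ and all $\ip{p_j^n}{x_j^n}$ are bounded, while on one block both
$\|x_i^n\|$ and $\|p_i^n\|$ tend to infinity. We pass to subsequences freely. We
may assume that each of the sequences $\|x_j^n\|$ and $\|p_j^n\|$ is bounded or
tends to infinity.

Let $\sI$ be the set of blocks where $x_j^n$ is bounded, $\sJ$ the set where
$p_j^n$ is bounded, and $\sB\neq\emptyset$ the set of remaining blocks. Put
\[
W'=\{w:\ \Sigma w=0,\ w_\sI=0,\ (Kw)_\sJ=0\}.
\]
Boundedness of $N(\xi^n)$ shows that $\sI$ contains every block with $\mu_j>0$ and
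$\sJ$ every block with $L_j<\infty$. Thus $W'\subset W$. As $p^n+Kx^n$ is bounded,
the linear expressions defining $W'$ are bounded at $x^n$. Hence
\[
x^n=w^n+O(1),\qquad p^n=-Kw^n+O(1)\qquad\text{with }w^n\in W'.
\]

Let $(\phi^n,\psi^n)\in\cX\times\cY$ correspond to $w^n$. For $j\in\sB$, both
$\|\phi_j^n\|$ and $\|\psi_j^n\|$ tend to infinity, and
$\ip{\phi_j^n}{\psi_j^n}=O(1+\|\phi_j^n\|+\|\psi_j^n\|)$. So their directions
converge to orthogonal unit vectors $\bar\phi_j$ and $\bar\psi_j$.

We now normalize twice. The restrictions of the elements of $\cX$ to $\sB$ form a
closed subspace, so $\phi_\sB^n/\|\phi_\sB^n\|\to\phi_\sB$ for some $\phi\in\cX$.
The set $\sB_1=\{j\in\sB:\phi_j\ne0\}$ is nonempty. Likewise,
$\psi_{\sB_1}^n/\|\psi_{\sB_1}^n\|\to\psi_{\sB_1}\ne0$ for some $\psi\in\cY$. By
Lemma \ref{l_split}(iii), the pair $(\phi,\psi)$ comes from some $w\in W'$.

We claim that $\ip{\phi_j}{\psi_j}=0$ for all $j$. Outside $\sB$, one factor
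vanishes by the definition of $W'$. On $\sB\setminus\sB_1$ we have $\phi_j=0$. On
$\sB_1$ the factors are multiples of $\bar\phi_j$ and $\bar\psi_j$. Hence $w\in Z$.
But both factors are nonzero for some $j\in\sB_1$, which contradicts
complementarity.
\end{proof}

\begin{lemma}[Area bound]\label{l_area}
In a complementary saddle structure, every triangle satisfies $|\omega|\le cE$.
\end{lemma}
\begin{proof}
Fix a triangle and a block $i$. By Lemma \ref{l_uc}, either two edges have
$\|x_i\|^2\le cE$, or two edges have $\|p_i\|^2\le cE$. The third edge is a sum or
difference of those two, so it obeys the same bound with $4c$. Let $\sI$ be the set
of blocks of the first kind and $\sJ$ its complement. Then the seminorm given by
\[
N_\sI^2=\|v\|^2+\|\Sigma x\|^2+\|x_\sI\|^2+\|p_\sJ\|^2
\]
satisfies $N_\sI^2\le cE$ on both $\xi$ and $\xi'$.

Regard $\Omega=\omega+\sum_{i\in\sI}\omega_i-\sum_{i\in\sJ}\omega_i$ as an
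alternating bilinear form on $\cV$. An element of $\ker N_\sI$ has the form
$(w,-Kw,0)$ with $K^\top w=-Kw$, $w_\sI=0$ and $(Kw)_\sJ=0$. Pairing it with any
$(x',p',v')\in\cV$ gives
\[
\omega=-\ip{p'+Kx'}{w}=\ip{Kw}{x'}-\ip{p'}{w},\quad
\sum_{i\in\sI}\omega_i=-\ip{Kw}{x'},\quad
\sum_{i\in\sJ}\omega_i=-\ip{p'}{w}.
\]
So $\Omega$ vanishes when either argument lies in $\ker N_\sI$. Therefore
$|\Omega(\xi,\xi')|\le cN_\sI(\xi)N_\sI(\xi')\le cE$, with one constant for the
finitely many sets $\sI$. Lemma \ref{l_block} finishes the proof.
\end{proof}

\subsection{Convergence analysis}
\begin{theorem}[Trichotomy]\label{t_main}
For every saddle structure and every admissible pair $(Q,M)$, exactly one of the
following cases occurs.

{\rm(i) [Linear rate]} $W=W_0$. Then $\rho_k\le2\theta^k$ for some $\theta<1$.

{\rm(ii) [Rate $1/k$]} $W\ne W_0$ and the structure is complementary. Then
$\rho_k=\Theta(1/k)$.

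{\rm(iii) [Rate $1/\sqrt k$]} The structure is not complementary. Then
$\rho_k=\Theta(1/\sqrt k)$.
\end{theorem}
\begin{proof}
If $W=W_0$, then $K$ vanishes on $Z$ and the structure is complementary. So the
cases are exclusive and exhaustive.

\emph{Upper bounds.} In case (iii) use Lemma \ref{l_basic}(iv). In case (ii) use
Lemma \ref{l_area} and Proposition \ref{p_rate} with $\alpha=1$.

In case (i), let $d_k=\dist(z^k,C\zer\cA)$, and consider the edge between the
$k$-th state and any zero $b^\star$. Since $N^2\le ce$, some $w\in W=W_0$ satisfies
$\|x^k-b^\star-w\|^2+\|v^k\|^2\le ce$. As $b^\star+w$ is a zero,
\[
d_k^2\le ce\le c\big(\|z^k-Cb^\star\|^2-d_{k+1}^2\big).
\]
Taking the infimum over $b^\star$, with $c>1$, gives $d_{k+1}^2\le(1-1/c)d_k^2$.
Finally $\|v^k\|\le2d_k$.

\emph{A perturbation formula.} Given $w\in Z$, let $J_0$ be the proximity operator
of \eqref{base}. Its $j$-th block is the projector onto $\R w_j$ if $L_j=\infty$,
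and $(1+\mu_j)^{-1}I$ otherwise. Call a vector $u$ \emph{null} if
\[
\Sigma u=0,\qquad J_0u=u,\qquad J_0Ku=0 .
\]
The vector $w$ is null, and so are $w^\pm$, by Lemma \ref{l_split}(i).

Let $J_t$ be a smooth family of linear instances starting at $J_0$, with matrices
$F_t$. Dots denote derivatives at $t=0$. For null $u$, let $y_t$ solve
\eqref{linsys} for $J_t$ and $z=Cu$. Then $y_0=u-Ku$ and $F_0Cu=0$. If $u'$ is also
null, then
\[
\ip{F_tCu}{Cu'}=\ip{(I-J_t+KJ_t)y_t}{u'}=-\ip{y_t}{(J_t-J_0)(u'+Ku')}.
\]
Hence
\begin{equation}\label{deriv}
\ip{\dot FCu}{Cu'}=-\ip{\dot J(u-Ku)}{u'+Ku'}.
\end{equation}

Let $\Pi$ be the orthogonal projector onto $\ker F_0$, and let $G$ be the
restriction of $\Pi\dot F$ to $\ker F_0$. Suppose that $G\zeta=\lambda\zeta$ with
$\zeta$ a complex unit vector. Since $F_0$ is monotone,
$\ran F_0=(\ker F_0)^\perp$. So we can solve $F_0\zeta_1=-(I-\Pi)\dot F\zeta$, and
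then
\[
F_t(\zeta+t\zeta_1)=t\lambda(\zeta+t\zeta_1)+O(t^2).
\]
For small $t>0$, Lemma \ref{l_quasi} gives
\begin{equation}\label{low}
\rho_k\ge t|\lambda|\big(1-kt|\mathrm{Re}\,\lambda|-ckt^2\big)-ct^2 .
\end{equation}

\emph{Lower bound in case} (ii). Take $w\in W\setminus W_0$. One of $w^\pm$ also
lies in $W\setminus W_0$, and we replace $w$ by it. Then $w$ and $Kw$ are supported
on disjoint sets of blocks, so $w\in Z$. Since $w\notin W_0$, one of the following
holds for some block $i$.
\begin{itemize}
\item $w_i\ne0$ and $L_i>0$. Then $\mu_i=0$, and we divide the $i$-th block of
$J_0$ by $1+t$.
\item $(Kw)_i\ne0$. Then $L_i=\infty$ and the $i$-th block of $J_0$ is zero. We
replace it by $tI$.
\end{itemize}
In both cases we get linear instances for small $t\ge0$. By \eqref{deriv},
$\ip{GCw}{Cw}$ equals $\|w_i\|^2$ or $\|(Kw)_i\|^2$, and is positive. Monotonicity
of $F_t$ gives $G+G^\top\succeq0$. So $G$ has positive trace, and hence an
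eigenvalue $\lambda\ne0$. Take $t=\kappa/k$ in \eqref{low}, with $\kappa$ a small
constant.

\emph{Lower bound in case} (iii). Take $w\in Z$ and $i$ with $w_i\ne0\ne(Kw)_i$.
Then $\mu_i=0$ and $L_i=\infty$. Replacing $D$ by $-D$ if necessary, assume that
$i$ is a plus block. Let $n_1,n_2$ be the orthogonal unit vectors along $w_i$ and
$(Kw)_i$. Replace the $i$-th block of $J_0$ by the projector onto the line spanned
by $n_1\cos t+n_2\sin t$.

This gives a linear instance for both signs of $t$. For $z\in\ker F_0$, the
function $\ip{F_tz}{z}$ is therefore minimal at $t=0$, so $G$ is skew. On block $i$
we have $\dot J=n_1n_2^\top+n_2n_1^\top$, and \eqref{deriv} gives
\[
\ip{GCw^+}{Cw^-}=-\|w_i\|\,\|(Kw)_i\|\ne0 .
\]
So $G$ has a nonzero purely imaginary eigenvalue. Take $t=\kappa/\sqrt k$ in
\eqref{low}, with $\kappa$ small.
\end{proof}

\begin{remark}
The residual controls the usual optimality measures, because
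$C^\top v^k\in\cA\tilde b^k$. First,
$\dist(0,\cA\tilde b^k)\le\|S\|^{1/2}\|v^k\|$. Second, the primal-dual gap of
$\tilde b^k$ against a point $b\in\operatorname{dom}h$ is at most
$\ip{C^\top v^k}{\tilde b^k-b}\le\|v^k\|\,\|\tilde b^k-b\|_S$. The last factor is
bounded, so in case (ii) both measures have the non-ergodic rate $O(1/k)$.
\end{remark}

\subsection{A rank test}
\begin{proposition}\label{p_rank}
Consider a saddle structure with $\Sigma=0$ in which no block has both $\mu_i>0$
and $L_i<\infty$. It fails to be complementary if and only if there is a block $i$
with $\dim\cH_i\ge2$ such that neither $w\mapsto w_i$ nor $w\mapsto(Kw)_i$ vanishes
identically on $W$.
\end{proposition}
\begin{proof}
Necessity holds because two nonzero orthogonal vectors need two dimensions.

For sufficiency, apply Lemma \ref{l_split} with $W'=\cH$. Skewness of $K$ gives
$\cX\perp\cY$, and $I+K$ is invertible, so $\cY=\cX^\perp$. By the hypothesis on
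the bounds, $W$ corresponds to conditions $\phi_\sI=0$ and $\psi_\sJ=0$ for
disjoint sets of blocks $\sI$ and $\sJ$. Neither set contains $i$.

Choose orthonormal coordinates in each block. Partition the coordinates outside
block $i$ into a set $\Delta$ containing those of $\sI$ and a set $\Delta'$
containing those of $\sJ$. Put
\[
U_\Delta=\{\phi_i:\ \phi\in\cX,\ \phi_\Delta=0\}.
\]
Since $(\cX\cap\{\phi_\Delta=0\})^\perp=\cY+\R^\Delta$, we have
$U_\Delta^\perp=\{\psi_i:\psi\in\cY,\ \psi_{\Delta'}=0\}$.

By assumption, $U_\Delta\ne0$ for the smallest $\Delta$, and $U_\Delta\ne\cH_i$ for
the largest. Adding one coordinate to $\Delta$ lowers $\dim U_\Delta$ by at most
one. As $\dim\cH_i\ge2$, some $\Delta$ has $0\ne U_\Delta\ne\cH_i$. This yields
$\phi$ and $\psi$ with disjoint supports outside block $i$, and with
$\phi_i,\psi_i$ nonzero and orthogonal. The corresponding $w$ lies in $Z$ and
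violates complementarity.
\end{proof}

\section{Further extension: monotone games}\label{s_game}

\subsection{Construction}
If the diagonal blocks of $K$ are symmetric, the zeros of \eqref{op} are the Nash
equilibria of the game in which player $i$ minimizes
$h_i(x_i)+\frac12\ip{K_{ii}x_i}{x_i}+\sum_{j\ne i}\ip{K_{ij}x_j}{x_i}$.

Fix integers $\ell,n$ with $1\le\ell\le n/2$. For $\ell\le j<n$ put
\[
(j^-,j^+)=\begin{cases}(0,2\ell),&j=\ell,\\(j-1,j+1),&j>\ell.\end{cases}
\]
Thus $j^-<j<j^+\le n$ and $j^-+j^+=2j$. Player $0$ controls
$x_0=(u_0,u_\ell,u_{\ell+1},\dots,u_{n-1})$. For $\ell\le j<n$, player $j$ controls
$x_j=(a_j,q_j)$. Each $u_j,a_j,q_j$ lies in $\R^2$, and we set $u_n=0$. All blocks
have $\mu_i=0$ and $L_i=\infty$. Define $K$ by
\begin{equation}\label{K}
\begin{split}
\ip{Kx}{x'}=\sum_{j=\ell}^{n-1}\Big(&\ip{a_j-u_j}{a_j'-u_j'}
+\ip{q_j-u_{j^+}}{q_j'-u_{j^+}'}\\
&+\ip{u_j}{a_j'}-\ip{a_j}{u_j'}-\ip{u_{j^-}}{q_j'}+\ip{q_j}{u_{j^-}'}\Big).
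\end{split}
\end{equation}
The first line defines $\Sigma\succeq0$. The second is skew and couples only
distinct players, so this is a monotone game. For $\ell\le j<n$,
\begin{equation}\label{Kj}
(Kx)_j=(a_j,\ q_j-u_{j^+}-u_{j^-}).
\end{equation}

\subsection{Convergence analysis}
\begin{theorem}[Fractional exponents]\label{t_game}
For the structure \eqref{K} and every admissible pair $(Q,M)$,
\[
\rho_k=\Theta(k^{-\alpha}),\qquad \alpha=\frac12+\frac{\ell}{2n}.
\]
In particular, every rational number in $]1/2,3/4]$ is an exact worst-case
exponent. The exponent $3/4$ occurs for two players with strategies in $\R^4$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} We verify the hypothesis of Proposition \ref{p_rate}. If $E=0$
or $R=0$, then $\omega=0$. Otherwise scale the triangle so that $R=1$, and write
$E=t^{2n}\le3$. We must show that $\omega=O(t^{n+\ell})$.

By Lemma \ref{l_basic}(ii) and (iii), each edge satisfies
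\[
x=O(1),\qquad v=O(t^n),\qquad a_j-u_j=O(t^n),\qquad q_j-u_{j^+}=O(t^n).
\]
By \eqref{Kj}, the inequality $\ip{p_j}{x_j}\ge0$ reads
\[
\|a_j\|^2\le\ip{(C^\top v)_j}{x_j}-\ip{q_j-u_{j^+}}{q_j}+\ip{u_{j^-}}{q_j}.
\]
Put $s_j=\|u_j\|+t^n$ for $j\in\{0,\ell,\dots,n\}$. We obtain
$s_j^2\le c(t^ns_j+s_{j^-}s_{j^+})$. Since $t^{2n}\le s_{j^-}s_{j^+}$, Young's
inequality gives
\[
s_j^2\le c_0\,s_{j^-}s_{j^+}\qquad(\ell\le j<n)
\]
for a constant $c_0>1$. The numbers $g_j=\log(s_j/t^j)+j^2\log c_0$ therefore
satisfy $2g_j<g_{j^-}+g_{j^+}$. Their maximum is thus attained at $j=0$ or $j=n$.
Since $s_0=O(1)$ and $s_n=t^n$, we conclude that $s_j=O(t^j)$. In particular $u_j$
and $x_j$ are $O(t^\ell)$ for $\ell\le j<n$.

For linear functions $f,g$ of an edge, write $[f,g]=\ip{f}{g'}-\ip{f'}{g}$, where
primes refer to $\xi'$. Note that $[f,f]=0$. By Lemma \ref{l_block} and \eqref{K},
\[
\omega=[p+Kx,x]+[v,Pv]
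=2\sum_j\big([u_j,a_j]-[u_{j^-},q_j]\big)+O(t^{2n}).
\]
Here $[u_j,a_j]=[u_j,a_j-u_j]=O(t^{n+\ell})$. By \eqref{Kj} and Lemma \ref{l_block},
\[
[u_{j^-},q_j]=\omega_j-[(C^\top v)_j,x_j]+[q_j-u_{j^+},q_j]=O(t^{n+\ell}).
\]
Hence $\omega=O(t^{n+\ell})$, as required.

\emph{Lower bound.} Let $\mathsf R$ be the rotation of $\R^2$ by a right angle.
For small $t>0$ and $2\times2$ matrices $\Theta_j$ with $\|\Theta_j\|\le1$, define
a linear map $X:\R^2\to\cH$ by its components
\[
u_j=t^jI,\qquad a_j=t^jI+t^n\mathsf R,\qquad q_j=t^{j^+}I+t^n\Theta_j ,
\]
keeping the convention $u_n=0$. The estimates below are uniform in
$\Theta=(\Theta_j)$.

As $t\to0$, $X$ tends to the embedding of the $u_0$-plane. That plane lies in $Z$,
so by (A2) the matrix $\Gamma=X^\top SX$ has a positive definite limit. By
\eqref{K}, the symmetric part of $X^\top KX$ is $O(t^{2n})$, and its skew part is
\begin{equation}\label{skew}
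\Xi=\sum_j\big(-2t^{n+j}\mathsf R+t^{n+j^-}(\Theta_j-\Theta_j^\top)\big).
\end{equation}
Put
\[
\Lambda=\Gamma^{-1}X^\top KX=O(t^n),\qquad Y=SX\Lambda-KX,
\]
so that $X^\top Y=0$. For $\ell\le j<n$, formula \eqref{Kj} and $j^-+j^+=2j$ give
\[
X_j^\top(KX)_j=a_j^\top a_j+q_j^\top(q_j-u_{j^+})-t^{j^-}q_j^\top
=-t^{n+j^-}\Theta_j^\top+O(t^{n+j^+}).
\]
Since $X_j=O(t^j)$, it follows that
\begin{equation}\label{balance}
Y_j^\top X_j=t^{n+j^-}\Theta_j+O\big(t^{n+j^+}+t^j\|\Lambda\|\big).
\end{equation}
The continuous map $\Theta\mapsto(\Theta_j-t^{-n-j^-}Y_j^\top X_j)_j$ therefore has
values of size $O(t)$. For small $t$ it has a fixed point, by Brouwer's theorem. At
this point $Y_j^\top X_j=0$ for $\ell\le j<n$. The same holds for player $0$,
because $X^\top Y=0$.

At the fixed point, \eqref{balance} gives $t^{n+j^-}\Theta_j=O(t^{n+\ell})$. Hence
$\Lambda=O(t^{n+\ell})$ by \eqref{skew}. A second use of \eqref{balance} gives
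$t^{n+j^-}\Theta_j=O(t^{n+\ell+1})$, and so
\[
\Xi=-2t^{n+\ell}(1+O(t))\,\mathsf R .
\]
Thus $\Gamma^{-1}\Xi$ has a unit eigenvector $y\in\mathbb C^2$ with a purely
imaginary eigenvalue $\lambda$, where $|\lambda|=\Theta(t^{n+\ell})$. Moreover
$\Lambda y=\lambda y+O(t^{2n})$.

Let $h_i$ be the indicator of $\ran X_i$ for every player. This is a linear
instance. Since $Y_i^\top X_i=0$, the triple $(X\eta,Y\eta,CX\Lambda\eta)$ is a
state for each $\eta\in\R^2$. Hence the vector $\zeta=(CX+PCX\Lambda)y$ satisfies
$\|\zeta\|=\Theta(1)$ and
\[
F\zeta=CX\Lambda y=\lambda\zeta+O(t^{2n}).
\]
Lemma \ref{l_quasi} gives $\rho_k\ge|\lambda|(1-ckt^{2n})-ct^{2n}$. With
$t^{2n}=1/(2ck)$, this is at least a constant multiple of $k^{-\alpha}$ for large
$k$.

The last assertion of the theorem is the case $\ell=1$, $n=2$.
\end{proof}

\section{Applications to operator splitting algorithms}
Each class below is described by exactly the stated assumptions, with fixed moduli.
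``Smooth'' means convex with a Lipschitz gradient.

\subsection{The ADMM algorithms}
\begin{example}[Proximal ADMM]\label{e_admm}
Consider $\min f(x)+g(u)$ subject to $\bA x+\bB u=\mathbf c$. The multiplier $s$ is
an affine block, and
\[
K(x,u,s)=(-\bA^\top s,\ -\bB^\top s,\ \bA x+\bB u).
\]
Take proximal ADMM as in \cite[Example 2]{xue}, with penalty $\tau>0$ and proximal
matrices $P_1,P_2\succeq0$. With the shifted indices $b^k=(x^{k+1},u^k,s^k)$, its
optimality conditions are \eqref{scheme} with $M=I$ and
\[
Q=\begin{bmatrix}P_1+\tau\bA^\top\bA&0&-\bA^\top\\0&P_2&0\\-\bA&0&\tau^{-1}I\end{bmatrix}\succeq0 .
\]
Assume, as usual, that $P_1+\bA^\top\bA\succ0$ and $P_2+\bB^\top\bB\succ0$. An
element of $Z\cap\ker Q$ has $s=\tau\bA x$ and $\ip{\bA x}{s}=0$. Then
$\bA x=\bB u=s=0$, $P_1x=0$ and $P_2u=0$, so the element is zero. The pair is thus
admissible.

Let $f$ be smooth and let $g$ be convex on $\R^L$, with $L\ge2$. Then
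$W=\{\bA^\top s=0,\ \bA x+\bB u=0\}$. By Proposition \ref{p_rank}, the rate is
$\Theta(1/\sqrt k)$ if and only if
\[
\ran\bB\not\subset\ran\bA\qquad\text{and}\qquad
\bB u\in\ran\bA\ \text{ for some }u\ne0 .
\]
Otherwise it is $O(1/k)$ for every $\tau$. The latter case includes DRS with one
smooth term, where $\bA=I$.
\end{example}

\subsection{The PDHG algorithms}
\begin{example}
Consider $\min f(x)+g(\bA x)$ with $0\ne\bA\in\R^{L\times N}$ and $L,N\ge2$. The
blocks carry $f$ and $g^*$, and $K(x,s)=(\bA^\top s,-\bA x)$. PDHG with step sizes
$\tau\sigma\|\bA\|^2<1$ has $Q\succ0$ and $M=I$ \cite[Example 3]{xue}.

Strong convexity of $f$ imposes $x=0$ on $W$, and smoothness of $f$ imposes
$\bA^\top s=0$. Strong convexity of $g$ imposes $\bA x=0$, and smoothness of $g$
imposes $s=0$. Theorem \ref{t_main} and Proposition \ref{p_rank} give the following
table, in which all sublinear orders are exact.
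\begin{center}\small
\begin{tabular}{l|c|c|c}
&$g$ convex&$g$ smooth&$g$ strongly convex\\\hline
$f$ convex&$1/\sqrt k$&$1/k$&$1/k$ if $\bA$ is injective,\\
&&&else $1/\sqrt k$\\\hline
$f$ smooth&$1/k$ if $\bA$ is surjective,&$1/k$&linear if $\bA$ is invertible,\\
&else $1/\sqrt k$&&else $1/k$\\\hline
$f$ strongly convex&$1/k$&linear&$1/k$
\end{tabular}
\end{center}
\end{example}

\subsection{Other examples}
A block that is smooth, strongly convex or one-dimensional never violates
complementarity. The next example shows that complementarity can hold when no block
has any of these properties.

\begin{example}[Division algebras]\label{e_div}
Let $\bB_1,\dots,\bB_d$ be invertible $d\times d$ matrices, and consider
\[
\min_{x_1,\dots,x_d\in\R^d}\ \sum_{i=1}^df_i(x_i)
+\frac12\sum_{i=1}^{d-1}\|x_i-x_{i+1}\|^2+g\Big(\sum_{i=1}^d\bB_ix_i\Big),
\]
where $f_1,\dots,f_d,g$ are arbitrary proper closed convex functions. Dualize $g$
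with a variable $s$, and include the quadratic term in $K$. Then $W_0=\{0\}$, and
$W$ consists of the vectors $w=(x,\dots,x,s)$. For these,
\[
Kw=\Big(\bB_1^\top s,\dots,\bB_d^\top s,\ -\sum_i\bB_ix\Big).
\]
Define a bilinear product on $\R^d$ by $x*s=(\ip{\bB_ix}{s})_{i=1}^d$. Then
$w\in Z$ if and only if $x*s=0$, and such a $w$ violates complementarity if and
only if $x\ne0\ne s$. So every admissible method has rate $\Theta(1/k)$ if $*$ has
no zero divisors, and rate $\Theta(1/\sqrt k)$ otherwise.

For $d=2$ and $\bB_1=I$, the faster rate holds exactly when $\bB_2$ has no real
eigenvalue. By the theorem of Bott, Milnor and Kervaire \cite{bm,ker}, a bilinear
product on $\R^d$ without zero divisors exists only for $d=1,2,4,8$. In these
dimensions one may take for $\bB_i$ the left multiplications by the basis units of
the reals, complex numbers, quaternions or octonions. In every other dimension the
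rate is $\Theta(1/\sqrt k)$ for all invertible $\bB_1,\dots,\bB_d$.
\end{example}

\section{Conclusions}
For saddle-point problems, the worst-case order of the generalized metric
resolvent is a property of the problem class. It is linear, $1/k$ or $1/\sqrt k$,
and complementarity separates the last two. Admissible metrics and relaxation
matrices affect only the constants. For monotone games, infinitely many further
exponents occur.

Two questions are not settled here. The constant in Lemma \ref{l_uc} comes from a
compactness argument, and we have no explicit estimate for it. We also do not
classify general monotone matrices $K$; in particular, we do not know whether an
exponent in $]3/4,1[$ can occur.

\end{document}
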